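# Kernel density estimators: limit laws for weighted sup-norms under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel density estimator on $\mathbf R^d$ with a compactly supported kernel of VC type and a polynomial bandwidth. The sample has an arbitrary law, and $\Psi$ is a Borel weight. We give necessary and sufficient conditions for $nh_n^d\sup_t\Psi(t)|f_n(t)-Ef_n(t)|$, centered and scaled, to converge to the double exponential law. For non-constant $\Psi$, the criterion covers centerings of polynomial growth and kernels bounded away from zero near the origin. For such kernels, the tail condition of Giné, Koltchinskii and Sakhanenko, with $\Psi$ replaced by its local supremum, is shown to be necessary and sufficient without any smoothness of the density $f$. We only need $\Psi\sqrt f$ to have a finite positive essential supremum that is stable under this replacement. For $\Psi\equiv1$ and a continuous kernel, we also determine all subsequential limit laws on scales negligible with respect to the centering. They are the distribution functions with completely monotone negative logarithm, and a single $C^\infty$ density produces all of them.

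## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbf R^d$ with law $P$, and let
$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$
Given a Borel weight $\Psi:\mathbf R^d\to[0,\infty)$, we ask when
$$M_n:=nh_n^d\sup_{t\in\mathbf R^d}\Psi(t)|f_n(t)-Ef_n(t)|$$
is asymptotically double exponential, and what other limits it can have. Throughout, the kernel is compactly supported and of VC type, and the bandwidth is polynomial (Section 1.1).

Giné, Koltchinskii and Sakhanenko (2004), henceforth GKS, found a necessary and sufficient condition for $d=1$ and a specified norming. Their Theorem 6 requires a Hölder continuous, piecewise monotone density $f$ and a piecewise monotone weight with $\Psi f^\beta$ bounded for some $\beta<1/2$. It also requires several local ratio conditions on $f$ and $\Psi$, and a non-negative kernel whose autocorrelation has a power expansion at zero. We need none of these hypotheses. Put
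$$\Psi^{[r]}(x):=\sup_{|t-x|<r}\Psi(t),\qquad \Psi_n:=\Psi^{[2h_n]},$$
where $|\cdot|$ is the maximum norm. Suppose that $P$ has a density $f$ and that, in terms of essential suprema,
$$\|\Psi\sqrt f\|_\infty=1,\qquad \lim_{r\to0}\|\Psi^{[r]}\sqrt f\|_\infty=1. \tag{C}$$
Then the condition
$$n\Pr\Big\{\Psi_n(X)>\sqrt{nh_n^d|\log h_n|}\Big\}\to0 \tag{T}$$
implies that, for some $A_n\sim\sqrt{2d|\log h_n|}$ and all $x$,
$$\Pr\Big\{A_n\Big(\frac{\sqrt{nh_n^d}}{\|K\|_2}\sup_t\Psi(t)|f_n(t)-Ef_n(t)|-A_n\Big)\le x\Big\}\to e^{-e^{-x}}. \tag{1.1}$$
If $|K|$ is bounded below near the origin, (T) is necessary for a double exponential limit under *any* norming (Theorem 11). Up to a constant factor in $\Psi$, (C) holds whenever $\log\Psi$ is uniformly continuous and $\Psi\sqrt f$ is bounded. In particular, the unweighted deviation is asymptotically double exponential for every bounded measurable density.

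This rests on a criterion for arbitrary $P$, with or without a density (Theorem 9). Divide $\mathbf R^d$ into cubes of side $h_n$. Roughly, the limit is double exponential exactly when no single observation matters, no single cube matters, and the cubes that do contribute have asymptotically equal variances. For $\Psi\equiv1$ the criterion covers all normings. For other weights it requires the above lower bound on $|K|$ and covers centerings of polynomial growth. It shows, for instance, that a logarithmic pole and the Cantor distribution give double exponential limits, while an isolated power pole does not.

When unequal variances compete, other laws appear. Let $\mathcal L$ be the class of distribution functions of the form
$$F(x)=0\quad(x<x_0),\qquad F(x)=\exp\Big\{-\int_{(0,\infty)}e^{-\lambda x}\nu(d\lambda)\Big\}>0\quad(x>x_0), \tag{1.2}$$
where $-\infty\le x_0<\infty$ and $\nu$ is a measure. For $\Psi\equiv1$ and any $P$, every subsequential limit law of $a_n(M_n-b_n)$ with $a_nb_n\to\infty$ belongs to $\mathcal L$. If $K$ is continuous, one $C^\infty$ density has every member of $\mathcal L$ as such a limit (Theorem 10). With a bounded weight and a uniform density, a law $\exp\{-e^{-x}-ce^{-x/2}\}$ can be the limit of the whole sequence. We do not classify limits with $a_nb_n$ bounded, such as those in Theorems 8 and 9 of GKS.

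Limit theorems on compact sets for regular densities go back to Smirnov and to Bickel and Rosenblatt (1973); see also Rio (1994). The weighted theorem was extended to several dimensions, under regularity assumptions, by L. Sakhanenko (2015). Kartashov and A. Sakhanenko (2015, 2018) simplified and weakened the assumptions for its sufficiency part on the line. First order results for weighted norms are due to Giné, Koltchinskii and Zinn (2004) and to Dony and Einmahl (2006). For arbitrary distributions, Kim, Shin, Rinaldo and Wasserman (2019) obtained rates that are sharp up to logarithms. Chernozhukov, Chetverikov and Kato (2014) construct confidence bands by a Gaussian approximation that bypasses the existence of a limit law.

The proof in GKS reduces the problem to a stationary process and uses its exact tail asymptotics. Neither step is available here. We couple the estimator with a non-stationary Gaussian field, with an error adapted to each cube. Ehrhard's inequality then gives the logarithmic derivative of the tail of each local supremum, and this is enough to determine the limit laws.

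Section 2 gives the Gaussian approximation and Section 3 treats the Gaussian field. The main results, Theorems 9–11, are in Section 4. Section 5 computes $A_n$ under a mild continuity condition, compares the result with GKS, and gives examples.

### 1.1. General assumptions and notation

We always assume that $P$ is not a point mass and that the following two conditions hold.

**(K)** $K$ is bounded and Borel, vanishes outside $[-1/2,1/2]^d$, and $\|K\|_2>0$. There are $A,V\ge1$ such that, for every probability measure and every $\varepsilon\in(0,1)$, the class $\{K((t-\cdot)/h):t\in\mathbf R^d,h>0\}$ has an $\varepsilon$-net in $L_2$ with at most $(A/\varepsilon)^V$ elements.

**(H)** For some $0<\eta_0\le\eta_1<1$ and $C<\infty$,
$$C^{-1}(n/m)^{\eta_0}\le(h_m/h_n)^d\le C(n/m)^{\eta_1},\qquad m\le n.$$

For $d=1$, bounded variation implies the entropy bound in (K) (Nolan and Pollard (1987)). By Potter's bounds, (H) holds if $h_n^d$ is regularly varying with exponent in $(-1,0)$. The next two conditions, the second of which concerns a sequence $b_n>0$, are assumed only where stated.

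**(K₀)** $|K(x)|\ge c_0$ for $|x|<r_0$, for some $c_0>0$ and $0<r_0\le1/2$.

**(N)** $b_m\le C(m/n)^\kappa b_n$ for all $m\le n$, for some $\kappa>0$ and $C<\infty$.

Write $h=h_n$, $K_t(x)=K((t-x)/h)$ and $S_n(t)=\sum_{i\le n}(K_t(X_i)-PK_t)$, so that $M_n=\sup_t\Psi(t)|S_n(t)|$. Suprema of jointly Borel functions such as this one are universally measurable. Constants $c,C$ may change from line to line, and $\infty\cdot0=0$.

A *cube* is a set $Q=h(j+[0,1)^d)$ with $j\in\mathbf Z^d$. Let $Q^+$ be the union of $Q$ and its $3^d-1$ neighbours, and put
$$\Psi_Q=\sup_Q\Psi,\qquad\mu_Q=nP(Q^+),\qquad v_Q=\Psi_Q\sqrt{\mu_Q},\qquad\sigma_Q^2=\sup_{t\in Q}n\Psi(t)^2PK_t^2 .$$
For $t\in Q$ the function $K_t$ vanishes off $Q^+$, so $\sigma_Q\le\|K\|_\infty v_Q$. Also $\Psi_Q\le\Psi_n$ on $Q^+$, and $\sum_QP(Q^+)=3^d$.

Let $W_n$ be the centered Gaussian process with $EW_n(g)W_n(g')=nP(gg')$. We take a version that is uniformly $L_2(P)$-continuous on $\{K_t\}$, and set
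$$G_n(t)=\Psi(t)W_n(K_t),\qquad\Gamma_Q=\sup_Q|G_n|,\qquad p_Q(u)=\Pr\{\Gamma_Q>u\}.$$
Given $b_n>0$, call $Q$ *light* if $\Psi_Q\le b_n$ and *heavy* otherwise. Define
$$v_n=\sup_{Q\text{ light}}v_Q,\qquad\Gamma_n=\sup_{Q\text{ light}}\Gamma_Q,\qquad\Lambda_n(u)=\sum_{Q\text{ light}}p_Q(u),$$
$$D_n=\sup_{Q\text{ heavy}}\ \sup_{t\in Q}n\Psi(t)|PK_t|,$$
with $\sup\emptyset=0$. We call $b_n$ *admissible* if
$$nE\big[(\Psi_n(X)/b_n)^p\wedge1\big]\to0\quad\text{for some }p\ge2, \tag{A1}$$
$$v_n=o(b_n). \tag{A2}$$

## 2. Approximation by a Gaussian field

We first record the inequalities that we use. Let $U$ be a Borel set, and let $\mathcal G$ be the class $\{K_t1_U\}$ or the class of its differences of at most a given $L_2$ norm. Suppose that $Y_1,\dots,Y_m$ are i.i.d. with law $P'$, that $mP'(U)\le\mu$, and that $\sup_{\mathcal G}mP'g^2\le\rho^2$. Then, for $q\ge1$,
$$\Big\|\sup_{g\in\mathcal G}\Big|\sum_{i\le m}(g(Y_i)-P'g)\Big|\Big\|_q\le C_q(1+\rho)\log(2+\mu). \tag{2.1}$$
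For $q=1$ this follows from Theorem 2.1 of van der Vaart and Wellner (2011), with envelope $2\|K\|_\infty1_U$. Hoffmann-Jørgensen's inequality extends it to $q>1$.

When $nP(U)\le\mu$ and $\sup_{\mathcal G}nPg^2\le\rho^2$, Dudley's entropy bound gives the same estimate for $\sup_{\mathcal G}|W_n|$, and also the estimate $C_q\sqrt\mu$. In particular,
$$\|\Gamma_Q\|_q\le C_qv_Q. \tag{2.2}$$
Taking $q=2$ shows that $\Lambda_n(u)<\infty$ for $u>0$.

We also use the coupling of Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006). Let $S$ be a sum of independent centered vectors in $\mathbf R^J$, each of Euclidean norm at most $\tau$. For each $\lambda>0$, $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that
$$\Pr\{\|S-S'\|>\lambda\}\le CJ^2\exp\{-c\lambda/(J^2\tau)\}. \tag{2.3}$$

Both (2.1) and (2.3) extend to $\tilde\Pi(g)=\Pi(g)-nPg$, where $\Pi$ is a Poisson process of intensity $nP$. To see this, take $P'=(n/m)P+(1-n/m)\delta_\partial$, where all functions vanish at $\partial$, and let $m\to\infty$. The point processes converge in total variation, which gives (2.1). The couplings in (2.3) are tight, and any limit point satisfies the same bound.

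The next lemma localizes the discretization scheme of Dudley and Philipp, in the version of Berthet and Mason (2006).

**Lemma 1.** *Let $\gamma=1/(40V)$. For each $n$, the sample, $W_n$ and a Poisson$(n)$ variable $N$ can be defined on one probability space so that, for every cube with $\mu_Q\ge1$,*
$$\sup_{t\in Q}|S_n(t)-W_n(K_t)|\le\|K\|_\infty|N-n|P(Q^+)+Z_Q,$$
*where $\|Z_Q1\{|N-n|\le R\sqrt n\}\|_q\le C_{q,R}\,\mu_Q^{1/2-\gamma}$ for all $q,R\ge1$.*

*Proof.* Fix a cube $U$ and put $\mu=nP(U)$. We first couple the restrictions of $\Pi$ and $W_n$ to $U$ so that, for all $q$,
$$\Big\|\sup_t|(\tilde\Pi-W_n)(K_t1_U)|\Big\|_q\le C_q(1+\mu)^{1/2-\gamma}. \tag{2.4}$$
If $\mu\le1$, any coupling works by (2.1).

If $\mu>1$, apply (K) to $P(\cdot\,|\,U)$. This gives a net of $\{K_t1_U\}$ with radius $\rho=\mu^{1/2-2\gamma}$ in $L_2(nP)$ and cardinality $J\le C\mu^{1/20}$. Use (2.3) on the net with $\tau=2\|K\|_\infty\sqrt J$ and $\lambda=\mu^{1/4}$. The exceptional probability is at most $C\mu^{1/10}e^{-c\mu^{1/8}}$. By (2.1) and the Cauchy–Schwarz inequality, the maximal error on the net has $L_q$ norm at most $C_q\mu^{1/4}$.

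Extend the two coupled vectors to the two processes by regular conditional distributions. The error in passing from the net to the whole class has $L_q$ norm at most $C_q\rho\log(2+\mu)$. This proves (2.4).

Carry out this construction independently on all cubes and add the pieces, obtaining $\Pi$ and $W_n$. List the $N$ points of $\Pi$ in random order, and continue the list with independent draws from $P$. The resulting sequence $(X_i)$ is i.i.d. and independent of $N$. Moreover,
$$S_n(t)-\tilde\Pi(K_t)=\pm\sum_{i=(n\wedge N)+1}^{n\vee N}(K_t(X_i)-PK_t)-(N-n)PK_t .$$
If $|N-n|\le R\sqrt n$, then $|N-n|P(Q^+)\le R\mu_Q/\sqrt n\le R\sqrt{\mu_Q}$. Conditionally on $N$, (2.1) therefore bounds the supremum over $Q$ of the sum by $C_{q,R}\mu_Q^{1/4}\log(2+\mu_Q)$ in $L_q$. Adding (2.4) over the $3^d$ cubes in $Q^+$ completes the proof. □

The following fact belongs to the classical theory of Gaussian suprema; compare Tsirelson (1975) and Lifshits (1995). We prove it because we need uniformity in the process.

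**Lemma 2.** *Let $\Gamma=\sup_t|G(t)|$, where $G$ is a separable centered Gaussian process with $0<E\Gamma<\infty$. Put $\sigma^2=\sup_tEG(t)^2$ and $p(u)=\Pr\{\Gamma>u\}$. Then $p$ is locally absolutely continuous on $(2E\Gamma,\infty)$. As $u/E\Gamma\to\infty$, uniformly in $G$,*
$$-\log p(u)=(1+o(1))\frac{u^2}{2\sigma^2},\qquad-(\log p)'(u)=(1+o(1))\frac u{\sigma^2}\quad\text{a.e.}$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $m=2E\Gamma$ and $z(u)=\Phi^{-1}(1-p(u))$. The sets $\{\Gamma\le u\}$ are convex, so $z$ is concave by the inequality of Ehrhard (1983). Markov's inequality gives $z(m)\ge0$. The Gaussian isoperimetric inequality and comparison with a single coordinate give
$$(u-m)/\sigma\le z(u)\le u/\sigma,\qquad u\ge m.$$
By concavity,
$$\frac1\sigma=\lim_{s\to\infty}\frac{z(s)}s\le z'(u)\le\frac{z(u)-z(m)}{u-m}\le\frac u{\sigma(u-m)} .$$
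Since $\sigma\le m$, we have $z(u)\to\infty$. Now use $p=1-\Phi(z)$ and $\varphi(z)/(1-\Phi(z))\sim z$. □

Cubes whose indices are congruent modulo 3 carry independent parts of $G_n$. One of the $3^d$ congruence classes carries at least a fraction $3^{-d}$ of any non-negative sum. Hence, for any family of cubes and any levels $u_Q$,
$$\Pr\{\Gamma_Q\le u_Q\text{ for all }Q\}\le\exp\Big\{-3^{-d}\sum_Qp_Q(u_Q)\Big\}. \tag{2.5}$$

**Theorem 3.** *If $b_n$ is admissible, then*
$$\sup_{b_n/2\le u\le2b_n}\big|\Pr\{M_n\le u\}-1\{D_n\le u\}\Pr\{\Gamma_n\le u\}\big|\to0 .$$
*The same holds along any subsequence on which $b_n$ is admissible.*

*Proof.* Dividing $\Psi$ by $b_n$, we may take $b_n=1$. Then $v_n\to0$ and
$$\sum_{Q\text{ light}}\mu_Q\Psi_Q^p\le3^dnE[\Psi_n(X)^p\wedge1]\to0. \tag{2.6}$$
Write $M_Q=\sup_Q\Psi|S_n|$.

*Step 1. Heavy cubes.* Outside an event of probability at most $n\Pr\{\Psi_n(X)>1\}\to0$, no observation lies in $Q^+$ for any heavy $Q$. The supremum of $\Psi|S_n|$ over the heavy cubes then equals $D_n$.

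*Step 2. Light cubes with $\mu_Q\le1$.* Let $N_Q$ be the number of observations in $Q^+$. Then $M_Q\le\|K\|_\infty\Psi_Q(N_Q+\mu_Q)$ and $E(N_Q+\mu_Q)^p\le C\mu_Q$. Together with (2.2), this gives $EM_Q^p+E\Gamma_Q^p\le C\mu_Q\Psi_Q^p$. By (2.6), with probability tending to one, all these $M_Q$ and $\Gamma_Q$ are at most $1/4$.

*Step 3. Light cubes with $\mu_Q>1$.* Here $\Psi_Q\le v_n$, and for large $n$,
$$\Psi_Q\mu_Q^{1/2-\gamma}=v_Q^{1-2\gamma}\Psi_Q^{2\gamma}\le\Psi_Q^{2\gamma}.$$
Fix $R$, let $q=p/\gamma$, and put
$$\delta_Q=\Psi_Q^\gamma+R\|K\|_\infty v_QP(Q^+)^{1/2}.$$
By Lemma 1,
$$\Pr\{\Psi_QZ_Q>\Psi_Q^\gamma,\ |N-n|\le R\sqrt n\}\le C\Psi_Q^p.$$
So by (2.6), with probability at least $1-R^{-2}-o(1)$, we have $|M_Q-\Gamma_Q|\le\delta_Q$ for all these cubes simultaneously. Also $\sup\delta_Q\to0$, and $\sum\delta_Q^q=O(1)$ because $q\ge2$.

Call such a cube *ordinary* if $\sigma_Q>0$ and $\delta_Q\le\sigma_Q^3$. For the others, Lemma 2 gives
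$$p_Q(1/4)\le e^{-c/\sigma_Q^2}\le C\sigma_Q^{3q+1}\le Cv_n\delta_Q^q .$$
These bounds sum to $o(1)$, so the cubes that are not ordinary can be discarded. For ordinary cubes, the second part of Lemma 2 gives
$$p_Q(u\pm\delta_Q)=(1+O(v_n))p_Q(u),\qquad 1/2\le u\le2.$$

*Step 4. Conclusion.* Let $\pi_\pm=\Pr\{\Gamma_Q\le u\pm\delta_Q\text{ for all ordinary }Q\}$, and let $y$ be the sum of $p_Q(u)$ over the ordinary cubes. Up to an error $R^{-2}+o(1)$, both $\Pr\{\sup_{Q\text{ light}}M_Q\le u\}$ and $\Pr\{\Gamma_n\le u\}$ lie in $[\pi_-,\pi_+]$. By the union bound and (2.5),
$$\pi_+-\pi_-\le\min\{Cv_ny,\ e^{-3^{-d}y/2}\},$$
which tends to zero uniformly in $y\ge0$. Now let $R\to\infty$. □

## 3. Limit laws for suprema of Gaussian fields with unequal variances

In this section we assume only (A2), and all statements hold along subsequences as well. Sums run over light cubes with $\sigma_Q>0$.

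By Lemma 2 and dominated convergence, $\Lambda_n$ is continuous on $[b_n/2,\infty)$ for large $n$. So is the distribution function of $\Gamma_n$, because almost surely only finitely many $\Gamma_Q$ exceed $b_n/4$. For $y>0$ put
$$u_n(y)=\inf\{u\ge b_n/2:\Lambda_n(u)\le y\}.$$
The following condition says that the contributing cubes have asymptotically the same variance.

**(V)** There are $s_n>0$ such that, for all $y>0$ and $\varepsilon\in(0,1)$,
$$u_n(y)\sim b_n\qquad\text{and}\qquad\sum_{Q:\,|\sigma_Q/s_n-1|>\varepsilon}p_Q(u_n(y))\to0 .$$

For a finite set $B$ of light cubes, write $\Gamma_B=\max_{Q\in B}\Gamma_Q$, $\sigma_B=\max_{Q\in B}\sigma_Q$ and $p_B(u)=\Pr\{\Gamma_B>u\}$. The next lemma is the usual blocking argument (Leadbetter, Lindgren and Rootzén (1983)), with an average over the position of the gaps in place of stationarity.

**Lemma 4.** *Let $u_n\in[b_n/2,2b_n]$ and $\Lambda_n(u_n)=O(1)$. There are disjoint finite sets $B$ of light cubes, called blocks, such that:*

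*(a) $\sup_BE\Gamma_B=o(b_n)$.*

*(b) $\Pr\{\Gamma_n\le u\}=\exp\{-\sum_Bp_B(u)\}+o(1)$, uniformly in $u\ge u_n$.*

*(c) For any $s_n>0$, the relation $\sum_{|\sigma_Q/s_n-1|>\varepsilon}p_Q(u_n)\to0$ holds for all $\varepsilon\in(0,1)$ if and only if $\sum_{|\sigma_B/s_n-1|>\varepsilon}p_B(u_n)\to0$ holds for all $\varepsilon\in(0,1)$.*

*Proof.* Choose integers $L=L_n\to\infty$ with $L^dv_n=o(b_n)$. For $r\in\{0,\dots,L-1\}^d$, say that the cube of index $j$ lies in a *gap* if $j_i-r_i\equiv0$ or $1\pmod L$ for some $i$. Averaging over $r$, we find a choice for which
$$\sum_{Q\text{ in gaps}}p_Q(u_n)\le2d\Lambda_n(u_n)/L. \tag{3.1}$$
The other cubes form boxes of $(L-2)^d$ cubes, and the light cubes of a box form a block. The variables $\Gamma_B$ are independent, and $E\Gamma_B\le CL^dv_n$ by (2.2). This proves (a) and shows that $\sup_Bp_B(u_n)\to0$. With (3.1), it also proves (b).

For (c) we use two estimates, both uniform in $B$:
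$$\sum_{Q\in B}p_Q(u_n)\le2\cdot3^dp_B(u_n),\qquad\sum_{Q\in B,\ \sigma_Q\le(1-\delta)\sigma_B}p_Q(u_n)=o(p_B(u_n)). \tag{3.2}$$
The first follows from (2.5). The second holds for each fixed $\delta>0$. Indeed, Lemma 2, applied to $Q$ and to $B$, bounds the ratio of the sum to $p_B(u_n)$ by $L^d\exp\{-c_\delta b_n^2/v_n^2\}$.

Suppose the relation holds for cubes, and consider the blocks with $|\sigma_B/s_n-1|>\varepsilon$. Their cubes with $|\sigma_Q/s_n-1|>\varepsilon/2$ contribute $o(1)$ in total. Their other cubes, if there are any, fall under the second estimate in (3.2). Since $p_B\le\sum_{Q\in B}p_Q$, the relation holds for blocks.

Conversely, a cube with $|\sigma_Q/s_n-1|>\varepsilon$ lies in a gap, or lies in a block with $|\sigma_B/s_n-1|>\varepsilon/2$, or satisfies $\sigma_Q\le\sigma_B(1-\varepsilon)/(1-\varepsilon/2)$. These three cases are covered by (3.1) and the two parts of (3.2). □

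**Theorem 5.** *Assume (A2).*

*(a) Let $\beta_n\sim b_n$ and $a_nb_n\to\infty$. Let $F$ be a distribution function, and let $x_1$ be a continuity point with $F(x_1)>0$. Suppose that $\Pr\{a_n(\Gamma_n-\beta_n)\le x\}\to F(x)$ at all continuity points $x\ge x_1$. Then, for some finite measure $\nu_1$ on $(0,\infty)$,*
$$-\log F(x)=\int e^{-\lambda(x-x_1)}\nu_1(d\lambda),\qquad x>x_1 .$$

*(b) There exist $a_n>0$ and $\beta_n\sim b_n$ such that $a_n(\Gamma_n-\beta_n)$ converges to the double exponential law if and only if (V) holds. One may then take $a_n=b_n/s_n^2$ and define $\beta_n$ by $\Pr\{\Gamma_n\le\beta_n\}=e^{-1}$. For any norming that gives this limit and all large $n$,*
$$u_n(y)\ge\beta_n+\frac x{a_n}\ \text{ if }y<e^{-x},\qquad u_n(y)\le\beta_n+\frac x{a_n}\ \text{ if }y>3^de^{-x}. \tag{3.3}$$

*Proof. Step 1. Proof of (a).* Put $u_n=\beta_n+x_1/a_n$. By (2.5), $\Lambda_n(u_n)$ is bounded, so we may take the blocks of Lemma 4. Set
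$$\lambda_B=\frac{b_n}{a_n\sigma_B^2},\qquad\nu_n=\sum_Bp_B(u_n)\delta_{\lambda_B}.$$
For fixed $x>x_1$, integration of the second formula in Lemma 2 gives, uniformly in $B$,
$$p_B(\beta_n+x/a_n)=p_B(u_n)\exp\{-(1+o(1))\lambda_B(x-x_1)\}.$$
Let $\nu_1$ be any weak limit point of $\nu_n$ on the compact space $[0,\infty]$. By Lemma 4(b),
$$\nu_1([0,\infty])=-\log F(x_1),\qquad-\log F(x)=\int_{[0,\infty)}e^{-\lambda(x-x_1)}\nu_1(d\lambda). \tag{3.4}$$
The second identity holds at continuity points $x>x_1$, and hence at all $x>x_1$. There is no mass at $0$ because $F(x)\to1$ as $x\to\infty$. This proves (a).

*Step 2. Necessity in (b).* Since $\Gamma_n\ge0$ and the limit law is unbounded below, $a_nb_n\to\infty$. Lemma 4(b) and (2.5) give
$$e^{-x}-o(1)\le\Lambda_n(\beta_n+x/a_n)\le3^de^{-x}+o(1).$$
This proves (3.3), and hence $u_n(y)\sim b_n$.

Given $y$, choose $x_1$ with $e^{-x_1}>y$. By (3.4) and uniqueness of Laplace transforms, every limit point of $\nu_n$ equals $e^{-x_1}\delta_1$. With $s_n^2=b_n/a_n$, Lemma 4(c) shows that the sum in (V) tends to zero at the level $\beta_n+x_1/a_n$. It therefore does so at the higher level $u_n(y)$.

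*Step 3. Sufficiency in (b).* Under (V), $\Lambda_n(u_n(y))=y$ for large $n$. So some cube has $\sigma_Q\ge s_n/2$, and therefore $s_n=o(b_n)$ and $a_nb_n\to\infty$. By (2.5) and the union bound, $\beta_n$ exists and lies between $u_n(2\cdot3^d)$ and $u_n(1/2)$. Moreover $\Lambda_n(\beta_n)\le3^d$.

Fix $x$ and take $y>3^de^{5|x|}$. We claim that $u_n(y)\le\beta_n-|x|/a_n$ eventually. Cubes with $\sigma_Q\ge s_n/2$ contribute $y-o(1)$ to $\Lambda_n(u_n(y))$, and for them $-(\log p_Q)'\le5a_n$ at levels $u\sim b_n$. If the claim failed along a subsequence, we would get $\Lambda_n(\beta_n)\ge(y-o(1))e^{-5|x|}>3^d$, a contradiction.

Apply Lemma 4 at the level $u_n(y)$. By (V) and part (c), the blocks with $|\sigma_B/s_n-1|>\varepsilon$ are negligible at both $\beta_n$ and $\beta_n+x/a_n$. For the other blocks, Lemma 2 gives
$$p_B(\beta_n+x/a_n)=p_B(\beta_n)e^{-x(1+O(\varepsilon)+o(1))}.$$
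By part (b), $\sum_Bp_B(\beta_n)\to1$. Since $\varepsilon$ is arbitrary, $\sum_Bp_B(\beta_n+x/a_n)\to e^{-x}$. A second use of part (b) completes the proof. □

Condition (V) can often be checked from the variances alone. Put
$$E_n(\theta)=\sum_Q\exp\{-\theta b_n^2/(2\sigma_Q^2)\},$$
and let $E_n(\theta,\varepsilon)$ be the part of this sum over the cubes with $|\sigma_Q/s_n-1|>\varepsilon$.

**Corollary 6.** *Assume (A2). Suppose that $E_n(\theta)\to\infty$ for $0<\theta<1$ and $E_n(\theta)\to0$ for $\theta>1$. Suppose also that for each $\varepsilon\in(0,1)$ there is $\theta<1$ with $E_n(\theta,\varepsilon)\to0$. Then (V) holds.*

*Proof.* By Lemma 2, $p_Q(u)=\exp\{-(1+o(1))u^2/(2\sigma_Q^2)\}$, uniformly in $Q$ and in $u\ge b_n/2$. The first two hypotheses thus give $u_n(y)\sim b_n$, and the third gives the rest of (V). □

## 4. Kernel density estimators: necessary and sufficient conditions, and all limits with negligible scale

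We first show that admissibility is forced on us. The idea is to compare the sample size $n$ with smaller sizes $m$, at which the bandwidth is larger.

**Lemma 7.** *Let $r>0$ and $c_m>0$ satisfy $\zeta_m:=m\Pr\{\Psi^{[rh_m]}(X)>c_m\}\to0$. Suppose that, for some $\kappa>0$ and all $n$ in an infinite set $\mathcal N$, we have $c_m\le C(m/n)^\kappa b_n$ for every $m\le n$. Then (A1) holds along $\mathcal N$.*

*Proof.* By (H), there is $\delta\in(0,1)$ such that $rh_m\ge2h_n$ for $m\le\delta n$. Thus
$$\Pr\{\Psi_n(X)>c_m\}\le\zeta_m/m,\qquad1\le m\le\delta n. \tag{4.1}$$
Decrease $\delta$ so that $C\delta^\kappa\le1$. For $y\in(0,1]$ take $m=\lfloor\delta ny^{1/\kappa}\rfloor$. If $m\ge1$, then $c_m\le yb_n$, so
$$n\Pr\{\Psi_n(X)>yb_n\}\le2\delta^{-1}\zeta_my^{-1/\kappa}.$$
If $m=0$, the left side is at most $n<\delta^{-1}y^{-1/\kappa}$. Hence the left side is $O(y^{-1/\kappa})$ uniformly in $n$, and it tends to zero for each $y$. Integrate against $py^{p-1}dy$ with $p>\max(2,1/\kappa)$ and use dominated convergence. □

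The symmetrization in the next lemma adapts the necessity argument of Giné, Koltchinskii and Zinn (2004).

**Lemma 8.** *Suppose that $\Pr\{M_n>2b_n\}\to0$.*

*(a) Under (K₀), $n\Pr\{\Psi^{[r_0h_n]}(X)>4b_n/c_0\}\to0$. If (N) also holds, then $b_n$ is admissible.*

*(b) If $\Psi\equiv1$, then $b_n$ is admissible. This implication also holds along subsequences.*

*Proof.* Since $P$ is not a point mass, $\inf_x\Pr\{|X-x|>h\}\ge c>0$ for small $h$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}K_t(X)\ge cPK_t^2. \tag{4.2}$$

(a) Let $(X_i')$ be an independent copy of the sample, and let $Y_i(t)=\Psi(t)(K_t(X_i)-K_t(X_i'))$. Lévy's inequality for the supremum norm gives
$$\Pr\{\max_{i\le n}\|Y_i\|>4b_n\}\le4\Pr\{M_n>2b_n\}\to0.$$
Hence $n\Pr\{\|Y_1\|>4b_n\}\to0$. On the event $|X_1-X_1'|>h$, we have $\|Y_1\|\ge c_0\Psi^{[r_0h]}(X_1)$. Given $X_1$, this event has probability at least $c$, which proves the first assertion. Under (N), Lemma 7 then gives (A1), and we may take $p>2$.

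Suppose that (A2) fails, so that along a subsequence there are light cubes with $v_Q\ge\varepsilon b_n$. By (A1), $\mu_Q(\Psi_Q/b_n)^p\to0$, while $\mu_Q(\Psi_Q/b_n)^2\ge\varepsilon^2$. Hence $\Psi_Q/b_n\to0$ and $\mu_Q\to\infty$.

Choose $t\in Q$ with $\Psi(t)\ge\Psi_Q/2$. Let $m=\lfloor\delta n\rfloor$, with $\delta$ fixed so that $r_0h_m\ge2h_n$. Then $|K((t-x)/h_m)|\ge c_0$ for $x\in Q^+$. By (4.2) and (N),
$$\operatorname{Var}S_m(t)\ge c\mu_Q\to\infty,\qquad\Psi(t)^2\operatorname{Var}S_m(t)\ge cb_m^2 .$$
The summands of $S_m(t)$ are uniformly bounded, so the central limit theorem applies. It shows that $\Pr\{M_m>2b_m\}$ stays away from zero, a contradiction.

(b) Let $\mu^*=\max_Q\mu_Q$. Some bounded set has mass at least $1/2$, so $\mu^*\ge cnh^d\ge cn^{1-\eta_1}$. The integral of $nPK_t^2$ over the $h/2$-neighbourhood of $Q^+$ is at least $h^d\|K\|_2^2\mu_Q$. Therefore
$$\sup_tnPK_t^2\ge4^{-d}\|K\|_2^2\mu^*. \tag{4.3}$$
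By (4.2) and the central limit theorem, the hypothesis forces $\mu^*=o(b_n^2)$. This gives (A2). It also gives $b_n^2\ge n^{1-\eta_1}$ eventually, which implies (A1). □

**Theorem 9.** *Assume (K) and (H), and let $b_n>0$. Suppose that either $\Psi\equiv1$, or (K₀) and (N) hold. There exist $a_n>0$ and $\beta_n\sim b_n$ such that*
$$\Pr\{a_n(M_n-\beta_n)\le x\}\to e^{-e^{-x}},\qquad x\in\mathbf R,$$
*if and only if the following four conditions hold:*

*(i) $n\Pr\{\Psi_n(X)>b_n\}\to0$;*

*(ii) $v_n=o(b_n)$;*

*(iii) condition (V);*

*(iv) for each $y>0$, $D_n\le u_n(y)$ for all large $n$.*

*In that case one may take $a_n=b_n/s_n^2$ and let $\beta_n$ be the $e^{-1}$-quantile of $\Gamma_n$. For $\Psi\equiv1$, the four conditions reduce to $n\max_QP(Q)=o(b_n^2)$ and (V).*

*Proof.* Suppose that the limit holds. Since $M_n\ge0$, we have $a_nb_n\to\infty$, and so $M_n/b_n\to1$ in probability. By Lemma 8, $b_n$ is admissible, which gives (i) and (ii). The limit is positive at every $x$, so Theorem 3 forces $D_n\le\beta_n+x/a_n$ eventually. It follows that $\Gamma_n$ has the same limit as $M_n$. Theorem 5(b) now gives (iii), and (3.3) gives (iv).

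Conversely, (i) and (ii) imply admissibility. Under (N), this is Lemma 7 with $r=2$ and $c_m=b_m$. For $\Psi\equiv1$, (i) says that eventually all cubes are light, so that $D_n=0$. Then (ii) says that $\mu^*=o(b_n^2)$, which implies (A1) as in Lemma 8(b).

By (iii) and Theorem 5(b), $\Gamma_n$ has the required limit. By (iv) and (3.3), $D_n\le\beta_n+x/a_n$ eventually for each $x$. Theorem 3 transfers the limit to $M_n$. □

**Theorem 10.** *Assume (K) and (H).*

*(a) Suppose that, along a subsequence, $b_n$ is admissible, $a_nb_n\to\infty$, and $a_n(M_n-b_n)$ converges in law to $F$. Then $F\in\mathcal L$. Admissibility is automatic if $\Psi\equiv1$. It is also automatic if (K₀) and (N) hold and the subsequence is the whole sequence.*

*(b) Let $\Psi\equiv1$ and let $K$ be continuous. There is a $C^\infty$ density on $\mathbf R^d$ for which every $F\in\mathcal L$ arises as in (a).*

*Proof.* (a) Let $x_0=\inf\{x:F(x)>0\}$, and let $x_1>x_0$ be a continuity point. By Theorem 3, $D_n\le b_n+x_1/a_n$ eventually, and Theorem 5(a) applies. By uniqueness of Laplace transforms, the measure $\nu(d\lambda)=e^{\lambda x_1}\nu_1(d\lambda)$ does not depend on $x_1$. This gives (1.2). The statements on admissibility follow from Lemma 8.

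(b) Let $\mathcal L_0$ consist of the laws (1.2) with $x_0=-\infty$ and $\nu=\sum_ic_i\delta_{\lambda_i}$, a finite sum with positive rational $c_i$ and $\lambda_i$. This class is weakly dense in $\mathcal L$. Indeed, restrict a given $\nu$ to $[1/k,k]$ and discretize it. If $x_0>-\infty$, add the atom $e^{kx_0}\delta_k$. Then round the parameters and let $k\to\infty$.

List $\mathcal L_0$ as $F_1,F_2,\dots$, with each member repeated infinitely often. It suffices to find one density, integers $n_k\uparrow\infty$ and normings with $a_{n_k}b_{n_k}\to\infty$ such that the law of the normalized $M_{n_k}$ is within $4/k$ of $F_k$ in the Lévy metric.

Fix $k$, let $F_k$ have parameters $c_i,\lambda_i$, and let $g,g_1,g_2,\dots$ be independent standard normal variables. For $z>0$, form a list $\tau_1,\dots,\tau_J$ containing $\lceil c_i/\Pr\{|g|>z\sqrt{\lambda_i}\}\rceil$ copies of $\lambda_i^{-1/2}$ for each $i$. As $z\to\infty$,
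$$\sum_j\Pr\{\tau_j|g|>z+x/z\}\to\sum_ic_ie^{-\lambda_ix}.$$
Fix $z\ge k$ so large that the law of $z(\max_j\tau_j|g_j|-z)$ is within $1/k$ of $F_k$.

We now construct laws $P_k$ with smooth compactly supported densities, and tolerances $\varepsilon_k$. Start from any such law $P_0$ and from $\varepsilon_0=1$. Given $P_{k-1}$, choose points $x_1,\dots,x_J$ of norm greater than $k$, at distance greater than 1 from each other and from the support of $P_{k-1}$. For large $n$ put
$$\pi=h_n^{d/2},\qquad m_k=\pi\sum_j\tau_j^2,\qquad P'=(1-m_k)P_{k-1}+\pi\sum_j\tau_j^2\delta_{x_j}.$$

Under $P'$, apply (2.1) with $q=5$ to each of the $O(h^{-d})$ cubes near the support of $P_{k-1}$. The supremum of $|S_n|$ there is
$$O_P\big(h^{-d/5}\sqrt{nh^d}\log n\big)=o_P(\sqrt{n\pi}).$$
Near $x_j$, the supremum equals $\|K\|_\infty|N_j-n\pi\tau_j^2|$, where $N_j$ counts the observations at $x_j$. By the multinomial central limit theorem,
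$$\frac{M_n}{\|K\|_\infty\sqrt{n\pi}}\to\max_j\tau_j|g_j|\quad\text{in law}.$$

Choose $n=n_k>n_{k-1}$ so large that $m_k\le2^{-k}\varepsilon_{k-1}$ and the law of $z(M_n/(\|K\|_\infty\sqrt{n\pi})-z)$ is within $2/k$ of $F_k$. For this norming, $a_nb_n=z^2\ge k^2$. Obtain $P_k$ from $P'$ by replacing each atom with a smooth bump of the same mass. Since $K$ is uniformly continuous and $n_k$ is now fixed, sufficiently narrow bumps change the law of the normalized statistic by less than $1/k$.

Finally, choose $0<\varepsilon_k\le\varepsilon_{k-1}$ so that any change of $P_k$ by at most $\varepsilon_k$ in total variation changes that law by less than $1/k$. This is possible because the two samples can be coupled to agree with probability at least $1-n_k\varepsilon_k$, and the two centerings differ by at most $2\|K\|_\infty n_k\varepsilon_k$.

The laws $P_k$ converge in total variation to a law $P$, whose distance from $P_k$ is at most $\sum_{j>k}m_j\le\varepsilon_k$. The density of $P$ is a locally finite sum of smooth functions, and it has the required property. □

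We turn to the result stated first in the Introduction. From now until the examples, put
$$s_n=\|K\|_2\sqrt{nh_n^d},\qquad\ell_n=\log(2+h_n^{-d}),\qquad b_n=s_n\sqrt{2\ell_n}. \tag{4.4}$$
By (H), $\ell_n\asymp\log(n+1)$ and $b_n$ satisfies (N).

**Theorem 11.** *Assume (K), (H) and (C).*

*(a) If (T) holds, then (1.1) holds with $A_n$ defined by $\Pr\{\Gamma_n\le s_nA_n\}=e^{-1}$, and $A_n\sim\sqrt{2d|\log h_n|}$.*

*(b) Assume also (K₀). Suppose that $M_n$ has a double exponential limit under some norming, or merely that $M_n/\beta_n\to1$ in probability for some $\beta_n>0$. Then (T) holds.*

*Proof. Step 1. Preliminary bounds.* Since $\Psi_Q\le\Psi_n$ on $Q^+$, condition (C) gives, uniformly over all cubes,
$$v_Q\le Cs_n,\qquad\sigma_Q\le(1+o(1))s_n. \tag{4.5}$$
For $t\in Q$ we have $n\Psi(t)|PK_t|\le\|K\|_\infty\Psi_Q\mu_Q$. On heavy cubes $\Psi_Q\mu_Q\le v_Q^2/b_n$, so $D_n\le Cs_n^2/b_n$. We shall also use the elementary inequality
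$$e^{-a/\sigma^2}\le(\sigma/\sigma_0)^2e^{-a/\sigma_0^2},\qquad\sigma^2\le\sigma_0^2\le a. \tag{4.6}$$

*Step 2. Sufficiency.* By (T), Lemma 7 applies with $r=2$ and $c_m=Cb_m$. Together with (4.5), this shows that $b_n$ is admissible.

Put $1/q_0=1/2-\eta_0/4$, so that $q_0>2$ and $b_m=o(m^{1/q_0})$. Then (4.1) gives, for large $n$,
$$\Pr\{\Psi_n(X)>y\}\le Cy^{-q_0},\qquad0<y\le b_n. \tag{4.7}$$
Consequently,
$$\sum_{Q\text{ light}}\sigma_Q^2\le CnE(\Psi_n(X)\wedge b_n)^2\le Cn\le Cs_n^2e^{\ell_n}.$$
By (4.6), for fixed $\rho,\theta>0$, the cubes with $\sigma_Q\le\rho s_n$ contribute at most $C\exp\{\ell_n(1-\theta/\rho^2)\}$ to $E_n(\theta)$. In view of (4.5), it follows that $E_n(\theta)\to0$ for $\theta>1$, and that $E_n(\theta,\varepsilon)\to0$ for $\theta>(1-\varepsilon)^2$.

For the lower bound, fix $\delta\in(0,1)$. Choose a bounded set $U$ of positive measure on which $\Psi\sqrt f>1-\delta$ and $\Psi$ is bounded. Then $f$ is bounded below on $U$. The heavy cubes have total $P$-mass $o(1)$, so they cover a part of $U$ of Lebesgue measure $o(1)$.

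At every Lebesgue point $t$ of $f$, we have $n\Psi(t)^2PK_t^2/s_n^2\to\Psi(t)^2f(t)$. Hence, for large $n$, at least $ch^{-d}$ light cubes have $\sigma_Q\ge(1-\delta)s_n$. Therefore
$$E_n(\theta)\ge c\exp\{\ell_n(1-\theta/(1-\delta)^2)\}.$$
As $\delta$ is arbitrary, $E_n(\theta)\to\infty$ for $0<\theta<1$.

Corollary 6 gives (V). Since $D_n=o(b_n)$, Theorems 5(b) and 3 give the double exponential limit with $\beta_n=s_nA_n\sim b_n$ and $a_n=b_n/s_n^2\sim A_n/s_n$. This is (1.1).

*Step 3. Necessity.* As in Theorem 9, a double exponential limit implies $M_n/\beta_n\to1$ in probability. By Lemma 8(a), the first hypothesis of Lemma 7 holds with $r=r_0$ and $c_m=4\beta_m/c_0$. If $\beta_n/b_n$ is bounded, Lemma 7 gives (A1) for $b_n$, and (T) follows.

Suppose that $\beta_n/b_n$ is unbounded. Let $\mathcal N$ be the set of $n$ such that $\beta_n/b_n\ge\beta_m/b_m$ for all $m\le n$. Along $\mathcal N$ we have $\beta_n/b_n\to\infty$ and
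$$\beta_m\le\beta_nb_m/b_n\le C(m/n)^\kappa\beta_n,\qquad m\le n.$$
By Lemma 7 and (4.5), $\beta_n$ is admissible along $\mathcal N$.

Now define light cubes, $D_n$ and $\Lambda_n$ relative to $\beta_n$. Then $D_n\le Cs_n^2/\beta_n$ and $\sum_{Q\text{ light}}\sigma_Q^2\le Cn\beta_n^2$. By Lemma 2 and (4.6),
$$\Lambda_n(\beta_n/2)\le Cn(\beta_n/s_n)^2e^{-c(\beta_n/s_n)^2}\to0,$$
because $(\beta_n/s_n)^2/\log n\to\infty$ along $\mathcal N$. Theorem 3 gives $\Pr\{M_n\le\beta_n/2\}\to1$ along $\mathcal N$, a contradiction. □

## 5. Explicit normings and examples

In Theorem 11, $A_n$ is a Gaussian quantile. Some continuity near the maximum of $w:=\Psi\sqrt f$ lets us replace it by an integral formula of the kind introduced by GKS.

Let $Z$ be white noise on $\mathbf R^d$, and put $\xi(t)=\|K\|_2^{-1}\int K(t-x)\,dZ(x)$. Put $H_Q=\Psi_Q\operatorname{ess\,sup}_{Q^+}\sqrt f$. We use two further conditions.

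**(P)** For some function $\chi(u)=cu^ke^{-u^2/2}$ with $c>0$, and for every $L>0$,
$$\Pr\Big\{\sup_{[0,L]^d}|\xi|>u\Big\}\sim L^d\chi(u)\quad\text{as }u\to\infty.$$

**(R)** There are $\delta\in(0,1/2)$ and $0<\varepsilon_n\to0$ with the following property. For all but $O(h^{-d+\delta})$ of the cubes with $H_Q>1-\delta$, the functions $\log\Psi$ and $\log f$ are finite on $Q^+$ and oscillate there by at most $\varepsilon_n/\log n$.

For $d=1$, (P) is formula (3.3) of GKS and holds under their kernel assumptions. For Lipschitz kernels it holds in any dimension, with $k=d-1$ (Piterbarg (1996), Theorem 7.1).

**Proposition 12.** *Assume (K), (H), (C), (T), (P) and (R). Put $I(u)=\int\chi(u/w(y))\,dy$, with $\chi(\infty)=0$. Then (1.1) also holds with $A_n$ equal to the large solution of $I(A_n)=h_n^d$.*

*Proof.* Letting $n\to\infty$ in (4.7) gives $\Pr\{\Psi(X)>y\}\le Cy^{-q_0}$ for all $y>0$. So $\int w^2<\infty$, and $I$ is finite. Since $w\le1$ a.e., we have $(\log I)'(u)\le-u/2$ for large $u$. It is therefore enough to prove that $h^{-d}I(A_n)\to1$ for the quantile $A_n$ of Theorem 11, since the two centerings then differ by $o(1/A_n)$.

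Put $u=s_nA_n$, and use the boxes and gaps of Lemma 4 with $L$ fixed. By (3.1) and independence,
$$\sum_Bp_B(u)=1+O(1/L)+o(1). \tag{5.1}$$
We compare this sum with $h^{-d}I(A_n)$ box by box.

Call a cube with $H_Q>1-\delta$ *bad* if it is heavy or fails the oscillation bound in (R). The number of those that are heavy but satisfy the bound is at most
$$Ch^{-d}E[\Psi(X)^2;\Psi(X)>b_n/2]\le Ch^{-d}b_n^{2-q_0}.$$
So there are $O(h^{-d+\delta'})$ bad cubes, for some $\delta'>0$. Each box contributes at most $h^{d-o(1)}$ to (5.1) and to $h^{-d}I(A_n)$. Hence the boxes containing a bad cube are negligible in both.

The boxes in which every cube has $H_Q\le1-\delta/2$ are also negligible. For the sum, this follows from (V) and $\sigma_Q\le H_Qs_n$. For the integral, it follows from (4.6) and $\int w^2<\infty$.

Each remaining box contains a cube with $H_Q>1-\delta/2$ and no bad cube. Passing from neighbour to neighbour, we see that for large $n$ all its cubes are light and satisfy the oscillation bound. Fix a point $y$ in the box, and represent $W_n(g)$ as $\sqrt n\int g\sqrt f\,dZ$. Then
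$$\begin{aligned}G_n(t)={}&\sqrt n\,w(y)\int K_t\,dZ+\sqrt n\,(\Psi(t)-\Psi(y))\int K_t\sqrt f\,dZ\\&+\sqrt n\,\Psi(y)\int K_t\big(\sqrt f-\sqrt{f(y)}\big)\,dZ .\end{aligned}$$
The first term has the law of $s_nw(y)\xi(t/h)$. By Dudley's bound, the supremum over the box of the absolute value of the other two has mean at most $C_Ls_n\varepsilon_n/\log n$. By Lemma 2, it exceeds $s_n\sqrt{\varepsilon_n/\log n}$ with probability at most $\exp\{-c_L\log n/\varepsilon_n\}$, which is smaller than any power of $n$.

Since $A_n\sqrt{\varepsilon_n/\log n}\to0$, condition (P) yields
$$p_B(u)=(1+o(1))(L-2)^d\chi(A_n/w(y)),$$
uniformly in the box and in $y$. Averaging over $y$ shows that $p_B(u)$ is asymptotic to the contribution of the box to $h^{-d}I(A_n)$.

The same comparison for single cubes, together with (3.1), shows that the gaps contribute $O(1/L)+o(1)$ to $h^{-d}I(A_n)$. Now use (5.1) and let $L\to\infty$. □

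*Remark.* We check that the hypotheses of Theorem 6 of GKS imply ours. We use their labels and extend $\Psi$ by zero off $B_f=\{f>0\}$. Conditions (K), (H) and (P) were discussed above.

By (D.b) and $(WD.a)_\beta$, there is $a>0$ such that $\Psi(t)\sqrt{f(x)}\le Cf(t)^a$ for nearby $t,x\in B_f$. So only points where $f$ is bounded below matter in (C) and (R). At those points, (D.c) gives (C). Hölder continuity and (w3) give (R), the exceptions being boundedly many cubes at the endpoints of $B_f$.

By (W.c), for large $n$, $\Psi_n\le2\Psi$ at the points of $B_f$ where $\Psi\le\sqrt{nh_n|\log h_n|}$. Hence, by regular variation, (T) is equivalent to their condition (4.7). Theorem 11 and Proposition 12 thus contain their sufficiency statement, with the same norming. For kernels satisfying (K₀), they also extend their necessity statement to all normings.

In Examples 1–3, $\Psi\equiv1$. In the first two, $f$ is bounded outside each neighbourhood of the origin.

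*Example 1 (a logarithmic pole).* Let $f(x)\sim(\log(1/|x|))^\alpha$ as $x\to0$, with $\alpha>0$. Put $\ell=\log(1/h)$, and write $\operatorname{dist}(0,Q)=h^{\tau_Q}$, with $\tau_Q$ truncated to $[0,1]$. Uniformly in $Q$,
$$\sigma_Q^2=(\tau_Q^\alpha+o(1))\,\ell^\alpha nh^d\|K\|_2^2 .$$
The function $g(\tau)=\tau^\alpha(1-\tau)$ has its unique maximum at $\tau_0=\alpha/(1+\alpha)$. Take
$$s_n^2=(\tau_0\ell)^\alpha nh^d\|K\|_2^2,\qquad b_n^2=2d(1-\tau_0)\ell s_n^2.$$
Then $v_n=O(s_n)=o(b_n)$. Cubes with small $\tau_Q$ are negligible, by (4.6) and $\sum\sigma_Q^2\le Cn$. For fixed $0<\tau<\tau'\le1$, the number of cubes with $\tau_Q\in[\tau,\tau']$ is $h^{-d(1-\tau)+o(1)}$. Their contribution to $E_n(\theta)$ is
$$\exp\big\{d\ell\big[\tau^{-\alpha}(g(\tau)-\theta g(\tau_0))+O(\tau'-\tau)+o(1)\big]\big\},$$
where the $O$ term is uniform for $\tau$ bounded away from zero. A fine partition of the range of $\tau_Q$ verifies the hypotheses of Corollary 6. By Theorem 9, the limit is double exponential.

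*Example 2 (a power pole).* Let $f(x)\sim|x|^{-\alpha}$ as $x\to0$, with $0<\alpha<d$. Then $\max_Qv_Q^2\asymp nh^{d-\alpha}$. For the cube of index $j$, we have $v_Q^2\le Cnh^{d-\alpha}(1+|j|)^{-\alpha}$ if $|j|h\le1$, and $v_Q^2\le Cnh^d$ otherwise. Since also $\sum v_Q^2=3^dn$, we get $\sum v_Q^q\le C\max v_Q^q$ for $q>2d/\alpha$.

If (i) and (ii) of Theorem 9 hold, then (2.2) gives $\Lambda_n(b_n/2)\to0$, so (V) fails. Hence no norming gives a double exponential limit.

*Example 3 (the Cantor distribution).* Let $d=1$, and choose $k$ with $3^{-k-1}<10h\le3^{-k}$. Up to translation, the function $t\mapsto PK_t^2$ is the same near each of the $2^k$ intervals of generation $k$. So at least $2^k$ cubes attain $s_n:=\max_Q\sigma_Q$, and at most $C2^k$ cubes have $\sigma_Q>0$. By (4.3), $\max_Qv_Q\le Cs_n$. Corollary 6 applies with $b_n^2=2s_n^2k\log2$, and the limit is double exponential.

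*Example 4 (a different limit for the whole sequence).* Let $d=2$, let $K$ be Lipschitz, and let $P$ be uniform on $[-5,5]^2$. Define
$$\Psi(t)=\begin{cases}10(1-t_1^2-t_2^2),&t_1^2+t_2^2\le1/4,\\ 10\sqrt2\,(1-t_1^4),&|t_1|\le1/2,\ t_2=2,\\ 0,&\text{otherwise.}\end{cases}$$
With the notation (4.4), $b_n$ is admissible and $D_n=0$ eventually. For large $n$, the Gaussian suprema over the disc and over the segment are independent.

Proposition 12 applies to the weight restricted to the disc, and Laplace's method gives $I(u)\sim c_1u^{-1}e^{-u^2/2}$. Let $I(A_n)=h^2$ and $u=A_n+x/A_n$. Then $c_1h^{-2}u^{-1}e^{-u^2/2}\to e^{-x}$. The Gaussian supremum over the disc is at most $s_nu$ with probability tending to $\exp\{-e^{-x}\}$.

On the segment, $G_n/(\sqrt2s_n)$ is a stationary process on the line with weight $1-t_1^4$. By Theorem 2 of GKS, with $\alpha=2$, the corresponding probability tends to $e^{-\tau}$, where
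$$\tau=\lim c_2h^{-1}\int_{-1/2}^{1/2}\exp\Big\{-\frac{u^2}{4(1-t^4)^2}\Big\}dt=\lim c_3h^{-1}u^{-1/2}e^{-u^2/4}=c_4e^{-x/2}$$
and $c_4>0$. Theorem 3 therefore gives
$$\Pr\{A_n(M_n/s_n-A_n)\le x\}\to\exp\{-e^{-x}-c_4e^{-x/2}\}.$$
Here $f$ and $\Psi$ are bounded, (T) holds, and the essential supremum of $\Psi\sqrt f$ is 1. So the second part of (C) cannot be dropped from Theorem 11.
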